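# ZERO REWARDS ARE FREE: HORIZON-INDEPENDENT GENERALIZATION UNDER STOCHASTICALLY ROUNDED FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Language agents can learn to edit their memory from rounded gains measured on a reused set of tasks. Bounds that count transcripts or measure mutual information weaken as training continues, even when almost every reward is zero. We show that, for zero-preserving stochastic rounding, this dependence on the horizon can be removed entirely. Suppose the $n$ feedback tasks are i.i.d., utilities lie in $[0,1]$, and only privately rounded rewards reach the learner. With probability $1-\delta$, the final bank's generalization gap is $O(\sqrt{(S+\ln(1/\delta))/n})$, where $S$ charges each nonzero reward for its magnitude and charges nothing for zeros or for timing. The proof uses additive energy on the Boolean cube. For a single stream with grid spacing $1/K$ and expected cumulative harm at most $H\ge1$, the worst-case expected gap over all horizons and bank capacities is $\Theta(\min\{1,\sqrt{KH/n}\})$. A logistic editor trained by policy gradient attains this rate. Among monotone sign encoders with an exact zero, a horizon-independent certificate exists exactly when the probability of a nonzero reward satisfies a doubling condition. The constants are explicit but too large for small feedback sets.

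## 1 INTRODUCTION

Self-improving agents often evaluate many changes on one small set of tasks. Each evaluation can influence later changes, so the final score may overstate performance on new tasks. The difficulty is to determine which parts of a long interaction create this optimism.

Information-Constrained Memory Evolution (ICME; Anonymous, 2027) makes the question concrete. It applies every valid memory edit, measures the resulting gain on $n$ reused tasks, and releases an $r$-bit stochastic rounding of that gain. After $T$ rounds, the final bank's expected optimism is $O(\sqrt{Tr/n})$. The accompanying lower bound lets the evaluator send an arbitrary encoding of the sample. It does not cover paired gains, stochastic rounding, or policy-gradient updates.

Small gains usually round to zero, which suggests paying only for nonzero rewards. The standard argument does this by counting their possible positions (Dwork et al., 2015; Blum & Hardt, 2015). It charges about $\ln(T/N)$ for each of $N$ nonzero rewards, and recent guarantees for self-improving agents retain this term (Bertran et al., 2026; Sun et al., 2026). The positions do carry information: one nonzero reward can reveal arbitrarily many nats about the sample (Section 3).

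We show that this information cannot be turned into more than a constant charge per nonzero reward. The reason is structural. A paired gain is linear in the sample, and stochastic rounding reports a nonzero value with probability proportional to its size, up to saturation.

The paper makes three contributions, all under isolated i.i.d. feedback with bounded utility:

- **We give a certificate that does not depend on the horizon.** It is computed from the released rewards and holds for every adaptive learner (Theorem 2).
- **We determine how much overfitting a harm budget permits.** For one stream with expected harm at most $H\ge1$, the worst-case expected gap is $\Theta(\min\{1,\sqrt{KH/n}\})$, where $K=2^{r-1}-1$. The lower bound uses ICME's own encoder and update rule, with a logistic editor and sufficient bank capacity (Theorems 3 and 4).
- **We characterize the monotone sign encoders for which zeros are free.** The condition is doubling of the probability of a nonzero reward. Under nearest-grid rounding, one nonzero reward and a long enough horizon permit constant optimism (Theorem 5).

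## 2 RELATED WORK

**Counting feedback histories.** Description-length and mutual-information bounds control selection bias through the released transcript (Dwork et al., 2015; Russo & Zou, 2016; Xu & Raginsky, 2017). The Ladder makes that transcript sparse (Blum & Hardt, 2015). Bertran et al. (2026) obtain radius $O(\sqrt{(j\ln T+\ln(1/\delta))/n})$ after $j$ improvements, and Sun et al. (2026) allocate error over all placements of earlier promotions. ICME also refines its entropy bound using zero-code probabilities. For ICME's channel, we remove the cost of placement altogether.

**Stable feedback.** The privacy cost of the sparse vector technique is independent of the number of below-threshold answers (Dwork & Roth, 2014), and Thresholdout applies this to holdout reuse (Dwork et al., 2015). This is the closest precedent for free uninformative answers. It relies on differential privacy, whereas one stochastically rounded reward can identify a feedback task outright. Subsampling also limits overfitting without explicit privacy noise, but charges for every query (Blanc, 2023). We work in the supersample framework of Steinke & Zakynthinou (2020).

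**Additive energy and query trees.** Chang (2003) bounds additive energy by observing that two terms of an additive relation must share a $p$-adic valuation. Zhelezov & Pálvölgyi (2021) iterate this argument along adaptive query trees. Lemma 2 adapts their idea to random stopping times driven by real affine functions. Sharp energy inequalities on the cube are due to Kane & Tao (2017) and de Dios Pont et al. (2023); we prove the weaker version that we need.

## 3 PRELIMINARY STUDY

**Protocol.** A bank $\mathcal M$ has utility $u(\mathcal M,z)\in[0,1]$ on task $z$. Let $\widehat J(\mathcal M)$ be its mean on the feedback sample $D=(Z_1,\dots,Z_n)$, and let $J(\mathcal M)$ be its population mean. Round $t$ changes $\mathcal M_t^-$ into $\mathcal M_t$. The paired gain and the final gap are

$$\Delta_t=\widehat J(\mathcal M_t)-\widehat J(\mathcal M_t^-),\qquad G=\widehat J(\mathcal M_T)-J(\mathcal M_T).$$

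The evaluator releases a level $k_t$ from a finite set of integers.

**Assumption 1** (Isolated feedback). *The sample $D\sim\mathcal P^n$ is independent of the learner's resources and random tapes $V$. The banks $\mathcal M_t^-$ and $\mathcal M_t$ are measurable functions of $(V,k_{1:t-1})$. The evaluator draws $k_t$ with fresh private randomness from a law that depends only on $\Delta_t$. The horizon $T$ is fixed and arbitrary.*

A learner can stop early by keeping its bank unchanged. For an integer $K\ge1$, *stochastic rounding* (Alistarh et al., 2017) releases

$$k_t=\lfloor K\Delta_t\rfloor+\mathrm{Bernoulli}\big(K\Delta_t-\lfloor K\Delta_t\rfloor\big),$$

and the reward is $k_t/K$. ICME takes $K=2^{r-1}-1$. A nonzero level has the sign of the gain, and

$$\Pr(k_t\ne0\mid\Delta_t)=\min\{1,K|\Delta_t|\},\qquad \mathbb E[\,|k_t|\mid\Delta_t]=K|\Delta_t|. \tag{1}$$

Let $N$ count the nonzero levels among $k_1,\dots,k_{T-1}$.

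**One nonzero reward can carry unbounded information.** A more careful estimate of mutual information cannot remove the horizon.

**Proposition 1.** *Let $K=1$, let $Q\ge n$ be an integer, and let $T=2nQ+1$. There are an instance with binary utility and a deterministic learner such that $N\le1$ always and*

$$I(D;\mathcal M_T)\ge\frac12\ln\frac{T-1}{8n^2}.$$

*Proof.* Tasks are uniform on $\{1,\dots,Q\}$. Entry $e_z$ solves only task $z$, and the empty bank solves none. For each $z$ in turn, the learner adds and deletes $e_z$ a total of $n$ times each. After the first nonzero level, it waits until round $T$ and then sets the bank to the current $\{e_z\}$.

Testing $z\notin D$ gives only zeros. Testing $z\in D$ gives a nonzero level with probability at least $1-(1-1/n)^{2n}>1/2$. The event that $\mathcal M_T=\{e_z\}$ for some $z\in D$ therefore has probability $p\ge1/2$. Under the product of the marginal laws, it has probability $q\le n/Q$. Data processing gives $I(D;\mathcal M_T)\ge p\ln(1/q)-\ln2\ge\frac12\ln(Q/4n)$. □

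Every bound of the form $\sqrt{I(D;\mathcal M_T\mid V)/(2n)}$, including ICME's entropy refinements, thus becomes trivial on this family as $T$ grows. We will bound the gap by $O(n^{-1/2})$ for every learner with $N\le1$ at $K=1$.

## 4 METHOD

**Overview.** We represent the sample by a random vertex of the Boolean cube, so that each gain is an affine function of that vertex. We then treat an entire run of zeros, together with the reward that ends it, as one step. Each step costs a constant factor in a norm built from additive energy, however long the run is.

### 4.1 Gated feedback on the cube

Let $X$ be uniform on $\Omega=\{-1,1\}^n$. Norms $\|\cdot\|_p$ refer to the uniform probability measure. For $\kappa\ge1$, a *$\kappa$-gate* is an even function $a:\mathbb R\to[0,1]$ satisfying

$$a(v_1+v_2+v_3)\le\kappa^2\big(a(v_1)+a(v_2)+a(v_3)\big)\quad\text{for all }v_1,v_2,v_3. \tag{2}$$

For every $L>0$, the function $\min\{1,L|v|\}$ is a $1$-gate.

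A *gated protocol* has finitely many rounds. In each round, the history determines an affine function $\ell$. With probability $1-a(\ell(X))$, the protocol emits the silent symbol $\bot$. Otherwise it emits a message $m$ from a finite set, with any law depending on $X$ and the history. Fix weights $w(m)>0$ with $\sum_mw(m)\le1$. The transcript $Y$, which includes all silent rounds, has cost

$$B(Y)=\ln(24\kappa)+\sum_{\text{messages }m\text{ in }Y}\ln\frac{24\kappa}{w(m)}. \tag{3}$$

**Theorem 1** (Information inequality for gated feedback). *For every gated protocol and all functions $g_y:\Omega\to[0,\infty)$ with $\|g_y\|_8\le1$,*

$$\mathbb E\big[e^{-B(Y)}g_Y(X)\big]\le1. \tag{4}$$

*In particular, $I(X;Y)\le8\,\mathbb EB(Y)$.*

*Proof sketch.* If $x^1+x^2=x^3+x^4$, each value $\ell(x^i)$ is a signed sum of the other three. Whenever one of the four inputs triggers a message, some other input therefore had a comparable chance of doing so in the same round. This pairing lets us sum over the time of the next message at constant cost. Backward induction handles adaptivity (full proof in Appendices A.1–A.3).

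### 4.2 A certificate from nonzero rewards

Define the observable ledger

$$S=\sum_{t<T:\,k_t\ne0}\ln\big(48\,|k_t|(|k_t|+1)\big).$$

With two-bit feedback, $S=N\ln96$.

**Theorem 2** (Horizon-independent certificate). *Under Assumption 1 with stochastic rounding, for every $T$, $K$, and $\delta\in(0,1)$,*

$$\Pr\left(|G|>\sqrt{\frac{20\,\big(S+\ln(54/\delta)\big)}{n}}\right)\le\delta,\qquad \mathbb E|G|\le4\sqrt{\frac{\mathbb ES+\ln48}{n}}. \tag{5}$$

*Proof sketch.* Draw $n$ pairs of tasks and let $X$ select one from each pair. By (1), the rewards then form a gated protocol. We apply (4) to an exponential function of the difference between the selected and unselected scores (Appendix A.4).

For binary utility and $K=n$, rounding is exact. The theorem therefore also covers exact differences of success rates, with no charge for ties.

The improvement concerns the dependence on $T$. At $K=1$, the leading term in (5) is about $\sqrt{91N/n}$, compared with $\sqrt{N\ln(2eT/N)/(2n)}$ from counting. Counting gives the smaller number at practical horizons, and (5) is trivial at ICME's experimental size $n=12$.

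### 4.3 Cumulative harm and generalization

Suppose the rounds are split in advance into $R$ streams, with $\mathcal M_t^-=\mathcal M_{t-1}$ inside each stream. The *expected cumulative harm* is $\mathbb E\sum_{t\le T}\max\{-\Delta_t,0\}$. Because every edit is applied, gains telescope within a stream. Hence

$$\sum_{t\le T}|\Delta_t|\le R+2\sum_{t\le T}\max\{-\Delta_t,0\}. \tag{6}$$

**Theorem 3** (Harm controls overfitting). *Suppose Assumption 1 holds and the encoder satisfies $\mathbb E[\,|k_t|\mid\Delta_t]\le L|\Delta_t|$ for some $L\ge1$. If there are $R$ streams and the expected cumulative harm is at most $H$, then for every horizon,*

$$\mathbb E|G|\le12\sqrt{\frac{L(R+2H)}{n}}. \tag{7}$$

*Proof sketch.* Any such encoder can be simulated behind the gate $\min\{1,L|v|\}$. The expected cost of a round is then proportional to $L|\Delta_t|$, and (6) bounds the total (Appendix A.4).

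Stochastic rounding has $L=K$, and nearest-grid rounding has $L=2K$. At fixed precision and with a bounded number of streams, constant expected optimism thus requires expected harm of order $n$.

## 5 LOWER BOUNDS

Two questions determine how far these guarantees can be improved:

- **RQ1: Can ICME's own update attain the harm bound?** (Section 5.1)
- **RQ2: Which encoders make zero rewards free?** (Section 5.2)

### 5.1 RQ1: Can ICME's own update attain the harm bound?

ICME samples a patch $p_t$ from an editor $q_\phi(\cdot\mid s_t)$, where $s_t$ contains the bank and visible experience. It applies the patch and updates

$$\phi\leftarrow\phi+\eta\,(k_t/K)\,\nabla_\phi\ln q_\phi(p_t\mid s_t). \tag{8}$$

**Theorem 4** (Matching lower bound). *Let $n,K\ge1$ be integers, $H\ge1$, and $\eta>0$. There are a horizon and a single-stream instance with binary utility, top-one cosine retrieval, single-entry edits, and at most $\min\{n,\lfloor KH\rfloor\}$ entries, with the following property. A logistic editor trained by (8) from stochastically rounded gains has expected cumulative harm at most $H$, and*

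$$\mathbb EG\ge\frac1{600}\min\left\{1,\sqrt{\frac{KH}{n}}\right\}.$$

*Proof sketch.* Each entry predicts a fair coin for one task type. Every nonzero reward moves that entry's logit toward the sample majority, and one such reward costs about $1/K$ in harm. The budget therefore suffices to fit about $KH$ types (Appendix A.5).

For $R=1$ and $H\ge1$, Theorem 3 gives the matching upper bound $\min\{1,21\sqrt{KH/n}\}$. With $K=1$ and any integer $d\le n$, the construction also has $\mathbb EN\le3d$ and $\mathbb EG\ge\sqrt{d/n}/400$. The square-root dependence on the ledger in (5) is therefore necessary.

**Takeaway (RQ1).** For one stream, harm budget $H\ge1$, and $\epsilon<1/600$, guaranteeing expected optimism at most $\epsilon$ over all horizons and capacities takes $\Theta(KH/\epsilon^2)$ feedback tasks. At fixed harm, each extra bit of precision roughly doubles this requirement.

### 5.2 RQ2: Which encoders make zero rewards free?

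Let $a:[0,1]\to[0,1]$ be nondecreasing, with $a(0)=0$ and $a(1)>0$. The associated *monotone sign encoder* releases $\operatorname{sgn}\Delta_t$ with probability $a(|\Delta_t|)$, and zero otherwise. Two-bit stochastic rounding has $a(v)=v$.

**Theorem 5** (Doubling dichotomy). *For a monotone sign encoder under Assumption 1, one of the following holds.*

*(i) There is a finite $\kappa$ with $a(2v)\le\kappa a(v)$ for all $v\in[0,1/2]$. Then for every learner, horizon, and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|G|\le\sqrt{\frac{20\,\big(N\ln(48\kappa)+\ln(54\kappa/\delta)\big)}{n}}.$$

*(ii) There is no such $\kappa$. Then for every $n$, some horizon, instance with utility in $[0,1]$, and learner using at most one entry have $N\le1$ always and $\mathbb EG\ge1/8$.*

*The conclusion of (ii) also holds for nearest-grid rounding, with ties toward zero, at every $K$.*

The proof is in Appendix A.6. The horizon in (ii) may be exponential in $n$ or larger.

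**Takeaway (RQ2).** An exact zero level is not sufficient. Nearest-grid rounding obeys the harm bound, but its rewards can conceal how much harm has occurred. Stochastic rounding makes the relevant cost visible in the rewards themselves.

## 6 CONCLUSION

Under isolated i.i.d. feedback, the generalization cost of stochastic rounding is governed by its nonzero rewards, whatever their timing and however many zeros separate them. Direct application of edits converts this into a bound in terms of cumulative harm. For one stream and $H\ge1$, ICME's update rule attains that bound up to a constant on a constructed instance. We do not claim that language-model editors approach this worst case. Finding the optimal constant per nonzero reward remains open, and would determine whether the certificate can improve on counting at practical horizons.

## A PROOFS

### A.1 An energy norm on the cube

Call $(x^1,\dots,x^4)\in\Omega^4$ an *additive quadruple* if $x^1+x^2=x^3+x^4$. In each coordinate there are six solutions:

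$$(++++),\quad(----),\quad(+-+-),\quad(+--+),\quad(-++-),\quad(-+-+).$$

Let $\nu$ be uniform on the $6^n$ additive quadruples. For real $f$ on $\Omega$, put $\widehat f(\theta)=\sum_xf(x)e^{i\langle\theta,x\rangle}$. Orthogonality of characters gives

$$\mathbb E_\nu\prod_{j=1}^4f_j(X^j)=6^{-n}\int_{[0,2\pi]^n}\widehat f_1\widehat f_2\overline{\widehat f_3}\,\overline{\widehat f_4}\,\frac{d\theta}{(2\pi)^n}.$$

Thus $\|f\|_E=(\mathbb E_\nu\prod_jf(X^j))^{1/4}$ is a multiple of the $L^4$ norm of $\widehat f$. It is a norm, and it is monotone on nonnegative functions. Hölder's inequality gives

$$\mathbb E_\nu\prod_{j=1}^4f_j(X^j)\le\prod_{j=1}^4\|f_j\|_E. \tag{9}$$

For $g\ge0$, define

$$\Lambda(g)=\max\{\|fg\|_E:\ f\ge0,\ \|f\|_2\le1\}.$$

This functional is monotone, positively homogeneous, and subadditive.

**Lemma 1** (Norm comparison). *For every $g\ge0$, we have $\mathbb Eg(X)\le\Lambda(g)\le\|g\|_8$.*

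*Proof.* For the lower bound, take $f=1$. Conditional on $X^1-X^3=X^4-X^2$, the pairs $(X^1,X^3)$ and $(X^4,X^2)$ are independent and identically distributed. Jensen's inequality therefore gives

$$\|g\|_E^4\ge\big(\mathbb E_\nu\,g(X^1)g(X^3)\big)^2.$$

The coordinates of $(X^1,X^3)$ are independent pairs of uniform signs with correlation $1/3$. If $g_I$ are the Walsh coefficients of $g$, then

$$\mathbb E_\nu\,g(X^1)g(X^3)=\sum_{I\subseteq\{1,\dots,n\}}3^{-|I|}g_I^2\ge(\mathbb Eg)^2.$$

For the upper bound, set $q=8/5$. We first show that for $\alpha,\beta\ge0$,

$$\frac{\alpha^4+4\alpha^2\beta^2+\beta^4}{6}\le\left(\frac{\alpha^q+\beta^q}{2}\right)^{4/q}. \tag{10}$$

By homogeneity, take $\alpha=1+v$ and $\beta=1-v$ with $|v|\le1$. The left side is $1+\frac23v^2+v^4$. All coefficients $\binom q{2j}$ are nonnegative, so the binomial series gives

$$\tfrac12(\alpha^q+\beta^q)\ge1+z,\qquad z=0.48\,v^2+0.0224\,v^4.$$

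Since $v^2\ge v^4$,

$$(1+z)^{5/2}\ge1+\tfrac52z+\tfrac{15}8z^2\ge1+1.2\,v^2+0.488\,v^4\ge1+\tfrac23v^2+v^4.$$

This proves (10).

We now show $\|f\|_E\le\|f\|_q$ by induction on $n$, the case $n=0$ being trivial. Let $f_\pm$ be the restrictions of $f$ to the two values of the last coordinate. Summing over the six patterns in that coordinate and applying (9) bounds $\|f\|_E^4$ by the left side of (10), with $\alpha=\|f_+\|_E$ and $\beta=\|f_-\|_E$. Inequality (10) and the induction hypothesis complete the step.

Finally, $5/8=1/2+1/8$, so $\|fg\|_E\le\|fg\|_{8/5}\le\|f\|_2\|g\|_8$. □

### A.2 The time of the next message

**Lemma 2** (Waiting has constant cost). *Let $a_1,\dots,a_\tau:\Omega\to[0,1]$. Suppose that for every $t$, every additive quadruple, and every position $i$,*

$$a_t(x^i)\le\kappa^2\sum_{j\ne i}a_t(x^j). \tag{11}$$

*Put $\pi_t=\prod_{u<t}(1-a_u)$. If $g_t\ge0$ and $\Lambda(g_t)\le1$ for all $t$, then*

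$$\Lambda\Big(\sum_{t=1}^\tau\pi_ta_tg_t\Big)\le24\kappa.$$

*Proof.* Let $A_t=\sum_{u<t}a_u$. For $\lambda\ge0$, define

$$b_t=a_t\mathbf 1\{A_t\le\lambda\},\qquad F_\lambda=\sum_tb_tg_t.$$

Pointwise, $\sum_tb_t\le\lambda+1$. We claim that

$$\Lambda(F_\lambda)\le12\kappa(\lambda+1). \tag{12}$$

Write $F=F_\lambda$, and let $f$ attain the maximum defining $\Lambda(F)$. Then

$$\Lambda(F)^4=\sum_{t_1,\dots,t_4}\mathbb E_\nu\prod_{j=1}^4(fb_{t_j}g_{t_j})(X^j).$$

For each tuple of times, choose a position $i$ at which $t=t_i$ is smallest. Wherever the product is nonzero, every $j$ satisfies

$$A_t(X^j)\le A_{t_j}(X^j)\le\lambda.$$

Hence $b_t(X^j)=a_t(X^j)$ at all four positions. Taking square roots in (11) and multiplying by $\sqrt{b_t(X^i)}$ gives

$$b_t(X^i)\le\kappa\sum_{j\ne i}\sqrt{b_t(X^i)}\sqrt{b_t(X^j)}.$$

Substitute this bound for the factor $b_t(X^i)$. All terms are nonnegative, so we may then sum over the other three times without any ordering restriction. For each $t$ and each of the twelve ordered pairs $(i,j)$, we obtain $\kappa$ times an expectation with the following factors:

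- $f\sqrt{b_t}\,g_t$ at position $i$;
- $f\sqrt{b_t}\,F$ at position $j$;
- $fF$ at each of the other two positions.

By (9) and the definition of $\Lambda$, this expectation is at most $\|f\sqrt{b_t}\|_2^2\,\Lambda(F)^3$. Therefore

$$\Lambda(F)^4\le12\kappa\,\Lambda(F)^3\sum_t\mathbb E[f^2b_t]\le12\kappa(\lambda+1)\Lambda(F)^3,$$

which proves (12).

Finally, $\pi_t\le e^{-A_t}=\int_0^\infty e^{-\lambda}\mathbf 1\{A_t\le\lambda\}\,d\lambda$. Monotonicity and subadditivity give

$$\Lambda\Big(\sum_t\pi_ta_tg_t\Big)\le\int_0^\infty e^{-\lambda}\Lambda(F_\lambda)\,d\lambda\le12\kappa\int_0^\infty(\lambda+1)e^{-\lambda}\,d\lambda=24\kappa.\qquad\square$$

### A.3 The information inequality

*Complete proof of Theorem 1.* Let the protocol have $\tau$ rounds. For a partial history $y$ and an input $x$, run the protocol onward from $y$. Define $\Phi_y(x)$ as the expectation of

$$g_Y(x)\prod_{\text{messages }m\text{ after }y}\frac{w(m)}{24\kappa}.$$

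We prove $\Lambda(\Phi_y)\le24\kappa$ by backward induction on the length of $y$. For a complete history, Lemma 1 gives $\Lambda(\Phi_y)=\Lambda(g_y)\le1$.

Suppose $j\ge1$ rounds remain. Along the all-silent continuation of $y$, the affine functions $\ell_1,\dots,\ell_j$ are fixed. Put $a_t(x)=a(\ell_t(x))$. On an additive quadruple,

$$\ell_t(x^1)+\ell_t(x^2)=\ell_t(x^3)+\ell_t(x^4).$$

Since $a$ is even, (2) implies (11).

Let $p_t(m\mid x)$ be the law of the message when the first message occurs in the $t$-th remaining round. Set

$$\widetilde g_t(x)=\sum_mp_t(m\mid x)\,\frac{w(m)}{24\kappa}\,\Phi_{y\bot^{t-1}m}(x).$$

We have $p_t(m\mid x)\le1$ and $\sum_mw(m)\le1$, so the induction hypothesis gives $\Lambda(\widetilde g_t)\le1$.

To represent a run with no further message, set $a_{j+1}\equiv1$ and $\widetilde g_{j+1}=g_{y\bot^j}$. These also satisfy the hypotheses of Lemma 2. Decomposing by the time of the next message gives

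$$\Phi_y=\sum_{t=1}^{j+1}\pi_ta_t\widetilde g_t,$$

and Lemma 2 completes the induction.

At the empty history, Lemma 1 gives $\mathbb E\Phi_\emptyset(X)\le24\kappa$. Dividing by $24\kappa$ proves (4).

For the information bound, take $g_y(x)=(2^n\Pr(X=x\mid Y=y))^{1/8}$ on transcripts of positive probability, and zero elsewhere. Jensen's inequality in (4) yields $I(X;Y)/8-\mathbb EB(Y)\le0$. □

### A.4 From the cube to population utility

**Lemma 3** (Transfer). *Under Assumption 1, suppose the encoder can be realized as follows. A $\kappa$-gate emits a message with probability $a(\Delta_t)$, the message law depends only on $\Delta_t$, and $k_t$ is a function of the emitted symbol. Let $B$ be the cost (3) of the first $T-1$ symbols. Then*

$$\mathbb E|G|\le4\sqrt{\frac{\mathbb EB+\ln2}{n}},\qquad \Pr\left(|G|>\sqrt{\frac{20(B+\ln(\sqrt5/\delta))}{n}}\right)\le\delta.$$

*Proof.* Draw i.i.d. tasks $\widetilde Z=(Z_{i,\pm1})_{i\le n}$ and an independent uniform $X\in\Omega$. Set $D=(Z_{i,X_i})_i$ and $D'=(Z_{i,-X_i})_i$. Then $D'\sim\mathcal P^n$ is independent of $V$, $D$, and the transcript $Y$.

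Condition on $(V,\widetilde Z)$. Given the history, both banks in round $t$ are fixed. Writing $d_t(z)=u(\mathcal M_t,z)-u(\mathcal M_t^-,z)$, we have

$$\Delta_t=\frac1n\sum_i\left[\frac{1+X_i}{2}\,d_t(Z_{i,1})+\frac{1-X_i}{2}\,d_t(Z_{i,-1})\right].$$

This is affine in $X$, so the first $T-1$ rounds form a gated protocol.

Each transcript $y$ determines $\mathcal M_T$, and hence the numbers

$$\xi_i(y)=u(\mathcal M_T,Z_{i,1})-u(\mathcal M_T,Z_{i,-1})\in[-1,1].$$

For $\theta\in\mathbb R$, put $g_y(x)=\exp(\theta\langle\xi(y),x\rangle-4n\theta^2)$. Since $\cosh v\le e^{v^2/2}$,

$$\|g_y\|_8^8=e^{-32n\theta^2}\prod_i\cosh(8\theta\xi_i(y))\le1.$$

The quantity $\langle\xi(Y),X\rangle/n$ is the final bank's score on $D$ minus its score on $D'$. Apply Theorem 1, remove the conditioning, and use Jensen's inequality over $D'$. This gives

$$\mathbb E\exp(\theta nG-B)\le\exp(4n\theta^2)\qquad\text{for all }\theta\in\mathbb R. \tag{13}$$

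For $\theta>0$, add the inequalities for $\pm\theta$ and apply Jensen's inequality again:

$$\theta n\,\mathbb E|G|\le\mathbb EB+\ln2+4n\theta^2.$$

Optimizing over $\theta$ proves the first claim.

For the second, use the standard Gaussian mixture argument. Integrating (13) over $\theta\sim\mathcal N(0,1/(10n))$ gives

$$\mathbb E\exp(nG^2/20-B)\le(1-8/10)^{-1/2}=\sqrt5.$$

Markov's inequality finishes the proof. □

*Complete proof of Theorem 2.* By (1), stochastic rounding is realized by the $1$-gate $\min\{1,K|v|\}$, with the nonzero levels as messages. The weights $w(k)=1/(2|k|(|k|+1))$ sum to at most one and give $B=S+\ln24$. Apply Lemma 3, noting that $24\sqrt5<54$. □

*Complete proof of Theorem 3.* Use the $1$-gate $a(v)=\min\{1,L|v|\}$. Because levels are integers,

$$\Pr(k_t\ne0\mid\Delta_t)\le a(\Delta_t).$$

When the gate opens, emit each $k\ne0$ with probability $\Pr(k_t=k\mid\Delta_t)/a(\Delta_t)$, and emit the message $0$ with the remaining probability. Reading both $\bot$ and $0$ as level zero reproduces the encoder.

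Take $w(k)=2^{-|k|}/3$. A message $k$ costs $\ln72+|k|\ln2$, so round $t$ has conditional expected cost at most $L|\Delta_t|\ln144$. By (6) and $LR\ge1$,

$$\mathbb EB+\ln2\le\ln48+L(R+2H)\ln144\le9L(R+2H).$$

Lemma 3 now gives (7). □

### A.5 The policy-gradient lower bound

*Complete proof of Theorem 4.* Set

$$d=\min\{n,\lfloor KH\rfloor\},\qquad s=\sqrt{n/d}\ge1,\qquad m=1+\left\lceil\frac n{Ks}\right\rceil.$$

**Instance.** We use the task family from Theorem 4 of Anonymous (2027). A task $(j,y)$ is uniform on $\{1,\dots,d\}\times\{-1,1\}$. An entry $(j,b)$ stores an answer $b\in\{-1,1\}$. Tasks and entries of type $j$ are embedded as the $j$-th standard basis vector.

The actor answers $b$ if it retrieves an entry $(j,b)$ of the task's type, and answers $+1$ otherwise. Utility is one when the answer equals $y$. Every bank thus has $J=1/2$. Let $W_j$ be the sum of the sample labels of type $j$, and let $b_j$ be the final answer for that type. Then

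$$G=\frac1{2n}\sum_{j=1}^db_jW_j.$$

Expanding moments gives $\mathbb EW_j^2=s^2$ and $\mathbb EW_j^4\le s^2+3s^4\le4s^4$. Hence $\mathbb E|W_j|\le s$, and the Paley–Zygmund inequality gives

$$\Pr(|W_j|\ge s/2)\ge9/64>1/8. \tag{14}$$

**Editor.** There are $d$ phases of $m$ rounds, and the visible tasks in phase $j$ have type $j$. Let $\sigma(v)=1/(1+e^{-v})$ and $\psi_j=\sqrt{2K/\eta}\,\phi_j$, with $\phi=0$ initially. In phase $j$, the editor samples $b$ with probability $\sigma(b\psi_j)$. It adds $(j,b)$ in the first round and replaces that entry in later rounds. Update (8) changes only the $j$-th coordinate:

$$\psi_j\leftarrow\psi_j+2k_t\,b\,\sigma(-b\psi_j).$$

The gain is zero if the answer is unchanged, and is $bW_j/n$ otherwise. Whenever $k_t\ne0$, the product $k_tb$ therefore has the sign of $W_j$. It follows that $\operatorname{sgn}(W_j)\psi_j$ never decreases and is at least $1$ after the first nonzero level.

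**Optimism.** Condition on $D$. Until the first nonzero level of a phase, $b$ is uniform, so each round gives a nonzero level with probability $\frac12\min\{1,K|W_j|/n\}$. If $|W_j|\ge s/2$, then

$$(m-1)\cdot\tfrac12\min\{1,K|W_j|/n\}\ge\tfrac14.$$

In that case, a nonzero level occurs before the phase's last round with probability at least $1-e^{-1/4}>1/5$.

The last answer has conditional mean $\tanh(\psi_j/2)$, which never has sign opposite to $W_j$. Using (14) and $\tanh(1/2)>0.45$,

$$\mathbb EG\ge\frac d{2n}\cdot\frac18\cdot\frac s2\cdot\frac15\cdot0.45\ge\frac1{400}\sqrt{\frac dn}.$$

Since $d\ge\frac12\min\{n,KH\}$, the stated lower bound follows.

**Harm.** A harmful edit changes the answer from $\operatorname{sgn}W_j$ to its opposite and loses $|W_j|/n$. Consider a round after the first in a phase, and condition on $D$ and the logit $\psi$ that generated the previous answer. That answer agrees with $\operatorname{sgn}W_j$ with probability $\sigma(|\psi|)$. By monotonicity, the new answer then disagrees with probability at most $\sigma(-|\psi|)$. The product is at most $1/4$.

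In the first round, harm requires $W_j>0$ and $b=-1$. By symmetry of $W_j$, its expectation is $\mathbb E|W_j|/(4n)$. The expected cumulative harm is therefore at most

$$\frac{dms}{4n}\le\frac d{4K}+\frac12\sqrt{\frac dn}\le\frac H4+\frac12\le H.$$

Finally, when $K=1$, (1) gives $\mathbb EN\le dms/n\le d+2\le3d$, as used in Section 5.1. □

### A.6 The doubling dichotomy

*Complete proof of Theorem 5.*

**Doubling encoders.** Since $a$ is nondecreasing and $a(1)>0$, we have $\kappa\ge1$. Extend $a$ to $\mathbb R$ by $a(v)=a(\min\{|v|,1\})$. The doubling inequality then holds for all $v\ge0$, because for $v>1/2$ we have $a(2v)=a(1)\le\kappa a(1/2)\le\kappa a(v)$. With $v_*=\max_i|v_i|$,

$$a(v_1+v_2+v_3)\le a(4v_*)\le\kappa^2a(v_*).$$

Thus $a$ is a $\kappa$-gate. Taking $w(\pm1)=1/2$ gives $B=\ln(24\kappa)+N\ln(48\kappa)$, and Lemma 3 proves (i).

**Non-doubling encoders.** Choose $v\in(0,1/2]$ with $a(2v)>2^{n+4}a(v)$. Let tasks be uniform on $\{-1,1\}^Q$, with $Q$ chosen below. The empty bank has utility $1/2$. For each $q\le Q$, provide *test entries* with utilities $1/2\pm vz_q$ and *final entries* with utilities $(1\pm z_q)/2$. All of these have population utility $1/2$. Let $\bar z_q$ be the sample mean of coordinate $q$.

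Trial $q$ adds the negative test entry, replaces it with the positive one, and deletes it. The three gains are

$$-v\bar z_q,\qquad 2v\bar z_q,\qquad -v\bar z_q.$$

The first nonzero level reveals $\operatorname{sgn}\bar z_q$. The learner then keeps its bank unchanged until round $T=3Q+1$, when it installs the final entry with that sign. This gives $G=|\bar z_q|/2$. If every level is zero, the bank ends empty and $G=0$. In either case, $N\le1$.

The trials use independent coordinates and may be regarded as i.i.d. Let $p_+$ be the probability that a trial produces a nonzero level and has $|\bar z_q|>1/2$. Let $p_-$ be the probability that it produces one and has $|\bar z_q|\le1/2$. The event $\bar z_q=1$ gives

$$p_+\ge2^{-n}a(2v)>16\,a(v).$$

When $|\bar z_q|\le1/2$, all three gains have magnitude at most $v$, so $p_-\le3a(v)$. The first trial with a nonzero level therefore has $|\bar z_q|>1/2$ with conditional probability at least $3/4$.

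Since $p_+>0$, we can choose $Q$ so that such a trial occurs with probability at least $2/3$. As $G\ge0$ always,

$$\mathbb EG\ge\frac23\cdot\frac34\cdot\frac14=\frac18.$$

**Nearest-grid rounding.** Take $v=1/(2K)$. All trial gains have magnitude at most $1/K$. On that range, nearest-grid rounding is the sign encoder with $a(x)=\mathbf 1\{x>1/(2K)\}$. It has $a(v)=0$ and $a(2v)=1$, so the same construction applies. □
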